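# Global Optimality in Sparse-Feedback Linear-Quadratic Control: Linear-Time Approximation Schemes and an Uncomputable Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global minimization of an $\mathcal H_2$ cost plus an $\ell_0$ price on the feedback gain is studied for large networks. The penalty is not relaxed, and no structure is imposed on the Lyapunov matrix. There are three results. First, for spatial networks with convex-bounded uncertainty, a linear-time algorithm returns a robustly stabilizing gain whose objective is within a factor $1+\epsilon$ of the best among all gains with bounded link length and a bounded covariance certificate. Second, for known plants, such an algorithm still exists when the competing gains have bounded degree but links of arbitrary length. It relies on a finite catalog of controllers. Third, this catalog cannot be computed. Even for identical, stable and dynamically uncoupled agents, no algorithm approximates the optimal cost per agent of a large population within any constant factor.

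## 1 Introduction

Sparse-feedback linear-quadratic (LQ) control asks which communication links are worth their price. Feng, Ni and Zhang [1] approach this question through a guaranteed-cost parameterization. Its obstacles are the $\ell_0$-penalty and a bilinear constraint tying the gain to the Lyapunov matrix. They obtain convex problems by making that matrix diagonal and relaxing the penalty. Their optimality guarantees therefore concern surrogates, and even for a smoothed $\ell_0$-penalty they leave global optimality open.

This paper asks whether the original problem can be solved to near-global optimality on large networks. The answer depends on the length of the links. With bounded length there is a linear-time approximation scheme. With unrestricted length, independent agents can profit from cooperating in groups whose size has no computable bound.

### 1.1 Related Works

**1) Optimization-based sparse LQ control.** Lin, Fardad and Jovanović [3] treat the $\ell_0$-penalized problem by ADMM, without a global guarantee. Structured Lyapunov matrices give convex restrictions [1,4]. The later work [2] keeps a group $\ell_0$-penalty and proves convergence to critical points of such a restriction.

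**2) Spatially distributed systems.** Under suitable assumptions the centralized gain and its closed-loop response decay in space, so their truncations approach the centralized cost as the radius grows [5,6,7]. This does not identify the best controller at a given link price, where the optimum can be far from the centralized one. Convergence of optimal values on sparse graphs is proved in [8] for a different decentralized problem.

**3) Complexity and undecidability.** Classical hardness results in control are surveyed in [9]. Static output-feedback stabilization is now known to be NP-hard [10,11]. Those synthesis problems remain decidable. The undecidability below comes from the strengthening of $\mathrm{MIP}^*=\mathrm{RE}$ [12] that refuted the Aldous–Lyons conjecture [13,14].

### 1.2 Contributions

**1)** Theorem 1 gives a linear-time $(1+\epsilon)$-approximation for the nonconvex robust problem. The network may be heterogeneous, unstable, underactuated and strongly coupled, and the link price need not be small. To my knowledge, no approximation scheme was previously known for this problem. The key step repairs a design that fails at a few agents, at a price proportional to their number. The shifted partition comes from [15,16], and the cutoff is of IMS type [17].

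**2)** Theorem 2 removes the bound on link length for known plants. It adapts Alon's compactness argument for bounded-degree graphs [18, Chapter 19].

**3)** Theorem 3 shows that the optimal cost per agent cannot be approximated within any constant factor, whatever the running time. Its lower bound covers every stabilizing gain. The unbounded gap comes from a quantitative unitarization argument, related to [19] and to the determinant potential of operator scaling [20].

*Notation.* The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_0$ denote the spectral norm, the Frobenius norm and the number of nonzero entries, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. A matrix is *$b$-sparse* if each row and column has at most $b$ nonzero entries. Distances in $\mathbb Z^d$ use the maximum norm. Running times count arithmetic operations, roundings, comparisons and look-ups.

Section 2 formulates the problem. Sections 3 and 4 give the approximation schemes, and Section 5 proves uncomputability. Section 6 treats prescribed topologies and gives an example.

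## 2 Sparse-Feedback LQ Problem on Networks

Consider the system
$$\dot x=Ax+B_2u+B_1w,\qquad z=Cx+Du,\qquad u=-Kx, \tag{1}$$
with $C^\top D=0$, $V=B_1B_1^\top\succ0$ and $R=\operatorname{diag}(C^\top C,D^\top D)\succ0$. Let $J(K)$ be the squared $\mathcal H_2$-norm from $w$ to $z$, taken to be infinite unless $A_K=A-B_2K$ is Hurwitz. For $\gamma\ge0$, the sparse-feedback problem is
$$\min_K\ J(K)+\gamma\|K\|_0. \tag{2}$$

Suppose now that $[A,\,-B_2]$ is only known to lie in the convex hull of $F_1,\dots,F_M$. Put $E=[I,\,0]$ and
$$W=\begin{bmatrix}W_1&W_2\\W_2^\top&W_3\end{bmatrix},\qquad \Lambda(K,X)=\begin{bmatrix}I\\K\end{bmatrix}X\begin{bmatrix}I\\K\end{bmatrix}^\top,$$
$$\Theta_i(W)=F_iWE^\top+EWF_i^\top+V,\qquad \Gamma(K,W)=[-K,\,I]WE^\top=W_2^\top-KW_1 .$$
The guaranteed-cost problem of [1], before any relaxation, is
$$\min_{K,W}\ H(K,W)=\langle R,W\rangle+\gamma\|K\|_0\quad\text{s.t.}\quad W\succeq0,\quad \Theta_i(W)\preceq0\ \ \forall i,\quad \Gamma(K,W)=0. \tag{3}$$

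For a feasible pair, $\Theta_i(W)\preceq0$ is the Lyapunov inequality for $W_1$ at the $i$-th vertex. Hence $K$ stabilizes every plant in the polytope, with $J(K)\le\langle R,W\rangle$. If $M=1$ and $X_K$ is the closed-loop controllability Gramian, then $\Lambda(K,X_K)$ is the smallest feasible $W$, and (3) reduces to (2).

**Assumption 1.** The coordinates are divided among $N$ agents at distinct points of $\mathbb Z^d$. Each agent has between $1$ and $\kappa$ states and at most $\kappa$ inputs. Say that a matrix has *range $r$* if its entries vanish between agents at distance greater than $r$. The matrices $F_i,V,R$ have range $1$, and
$$M,\ \gamma,\ \|F_i\|,\ \|V\|,\ \|V^{-1}\|,\ \|R\|,\ \|R^{-1}\|\le\kappa .$$

**Definition 1.** Let $\rho,r$ be positive integers. A feasible pair is *$\rho$-scalable* if $W\preceq\rho I$ and $K$ is $\rho$-sparse. The infimum of $H$ over such pairs is $H^*_{\rho,\infty}$. The infimum over those whose gain has range $r$ is $H^*_{\rho,r}$.

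**Remark 1.** For a known plant, $W\preceq\rho I$ bounds the stationary covariance of $(x,u)$. It holds whenever the gain and the exponential stability constants are bounded independently of $N$. The matrix $W$ may be dense.

**Lemma 1.** *If $0\preceq W\preceq2\rho I$ and $\Theta_1(W)\preceq I/(2\kappa)$, then $W_1\succeq\mu I$, where $\mu=1/(32\kappa^4\rho)$.*

*Proof.* For a unit vector $v$, the Cauchy–Schwarz inequality gives
$$\frac1{2\kappa}\le-2v^\top F_1WE^\top v\le2\kappa\sqrt{2\rho}\,\sqrt{v^\top W_1v}.\qquad\square$$

In particular, a scalable pair satisfies
$$\|K\|\le\rho/\mu,\qquad H(K,W)\ge\mu N/\kappa. \tag{4}$$

## 3 Approximation Scheme for Links of Bounded Length

Assumption 1 holds throughout Sections 3 and 4. The letter $c$ denotes computable constants depending only on $d,\kappa,\rho$, and on $r$ when a range is prescribed. The tolerance $\delta$ is always below a threshold of the same kind.

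We first replace dense certificates by sparse approximate ones. We then show how to restore exact feasibility, and finally assemble the algorithm.

### 3.1 Sparse Approximate Certificates

**Definition 2.** Let $S$ be a set of agents, and let $\Pi$ be the coordinate projection that deletes them. A pair $(K,W)$ is a *$(\delta,b)$-draft with defect set $S$* if:

- $K$ is $\rho$-sparse, with entries of modulus at most $\rho/\mu$;
- $W$ is $b$-sparse and $0\preceq W\preceq2\rho I$;
- $\Pi\Theta_i(W)\Pi\preceq\delta I$ for all $i$, and $\|\Pi\Gamma(K,W)\|\le\delta$.

A *$(\delta,b)$-reference* is a $b$-sparse matrix $W^0$ with $0\preceq W^0\preceq2\rho I$ and $\Theta_i(W^0)\preceq\delta I$ for all $i$.

Let $\Pi_\omega$ project onto the agents in the window $\omega+[0,\ell)^d$. For a family of matrices $X^\omega$, define
$$\mathcal A(X^\omega)=\ell^{-d}\sum_{\omega\in\mathbb Z^d}\Pi_\omega X^\omega\Pi_\omega .$$
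This average preserves the semidefinite order and the identity, and its value has range $\ell$.

**Lemma 2.** *If $F$ has range $r\le\ell/2$ and $\|X^\omega\|\le1$, then*
$$\|F\mathcal A(X^\omega)-\mathcal A(FX^\omega)\|\le c\|F\|\ell^{-1/2}.$$

*Proof.* The difference is $\ell^{-d}\sum_\omega\Delta_\omega X^\omega\Pi_\omega$, with $\Delta_\omega=F\Pi_\omega-\Pi_\omega F$. Factoring it into a block row and a block column bounds its norm by $\|\ell^{-d}\sum_\omega\Delta_\omega\Delta_\omega^\top\|^{1/2}$.

We have $\|\Delta_\omega\|\le2\|F\|$. The nonzero rows of $\Delta_\omega$ belong to agents within distance $r$ of both the window and its complement. Each agent has this property for at most $(\ell+2r)^d-(\ell-2r)^d\le c\ell^{d-1}$ windows. $\square$

From now on, a *grid* matrix has entries in $(\delta/b)\mathbb Z$.

**Lemma 3.** *Let $1/\delta$ be an integer and $\ell=\delta^{-2}$. There are a constant $c_0$ and an integer $b=b(\delta)$ with the following property. Let $(K,W)$ be $\rho$-scalable, and suppose that (a) $K$ has range $r$, or (b) $M=1$. Then there is a grid $(c_0\delta,b)$-draft $(K',W')$ without defects such that*
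$$\operatorname{supp}K'\subseteq\operatorname{supp}K,\qquad H(K',W')\le H(K,W)+c\delta N .$$
*In case (a), $W'$ has range $\ell$ and $b=\operatorname{poly}(1/\delta)$. In both cases, a $(c_0\delta,b)$-reference of range $\ell$ can be found in linear time without knowing $(K,W)$.*

*Proof.* Take $b\ge2\kappa(2\ell+1)^d$, with equality in case (a).

In case (a), replace $W$ by $\mathcal A(W)$. Apply Lemma 2 to $F_i$ and $[-K,I]$ with $X^\omega=W/\rho$, and to $V$ and $R$ with $X^\omega=I$. This gives
$$\Theta_i(\mathcal A(W))\preceq\mathcal A(\Theta_i(W))+c\delta I\preceq c\delta I,\qquad \|\Gamma(K,\mathcal A(W))\|\le c\delta,$$
and $\langle R,\mathcal A(W)\rangle=\langle\mathcal A(R),W\rangle\le\langle R,W\rangle+c\delta N$.

In case (b), Lemma 1 gives $\mu I\preceq X_K\preceq\rho I$. The Lyapunov equation then yields $\|e^{A_Kt}\|\le ce^{-t/c}$. Moreover, $A_K$ is $c$-sparse and has norm at most $c$. Truncate the integral $X_K=\int_0^\infty e^{A_Kt}Ve^{A_K^\top t}dt$ and replace the exponential by a Taylor polynomial. With a horizon and order depending only on $\delta$ and the fixed parameters, this produces a sparse $X'\succeq0$ with $\|X'-X_K\|\le\delta$. Replace $W$ by $\Lambda(K,X')$, and enlarge $b$ accordingly.

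In either case, round all entries toward zero to the grid and add $\delta I$ to the certificate. Rounding a $b$-sparse matrix changes it by at most $\delta$ in norm, so the certificate stays positive semidefinite. It also stays $b$-sparse, because a positive semidefinite matrix with a zero diagonal entry has a zero row. The residuals change by at most $c\delta$, and the objective increases by at most $c\delta N$.

For the reference, compress $W$ to the agents within distance $1$ of a window. This leaves $\Pi_\omega\Theta_i(W)\Pi_\omega$ unchanged. After rounding as above, we get a grid matrix $W^\omega$, supported on these agents, with
$$0\preceq W^\omega\preceq2\rho I,\qquad \Pi_\omega\Theta_i(W^\omega)\Pi_\omega\preceq c\delta I\quad\forall i .$$
Exhaustive search finds such a matrix for each of the at most $\ell^dN$ nonempty windows. By Lemma 2, $W^0=\mathcal A(W^\omega)$ is a reference. $\square$

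### 3.2 Repairing a Draft

The gain of a draft need not be stabilizing. The next result corrects it by changing few links.

**Proposition 1.** *Given a $(\delta,b)$-draft $(K,W)$ with defect set $S$ and a $(\delta,b)$-reference $W^0$, one can compute in linear time a feasible pair $(\hat K,\hat W)$ such that $\hat K$ is $c'$-sparse, $\hat W\preceq3\rho I$, and*
$$\|\hat K-K\|_0\le c'|S|,\qquad \langle R,\hat W\rangle\le\langle R,W\rangle+c\delta N+c'|S| .$$
*Here $c'=c'(\delta,b)\ge1$. If $K,W,W^0$ have range $\operatorname{poly}(1/\delta)$, then $c'$ and the range of $\hat K$ are $\operatorname{poly}(1/\delta)$.*

*Proof.* For each agent put $t=\min\{1,\delta\operatorname{dist}(\cdot,S)\}$, and define the diagonal matrices
$$\phi=\frac{2t}{1+t^2},\qquad \psi=\frac{1-t^2}{1+t^2}.$$
Then $\phi^2+\psi^2=I$ and $\phi=\phi\Pi$. We have $\phi=1$ and $\psi=0$ outside a set $S'\supseteq S$ of at most $(1+2/\delta)^d|S|$ agents. Set
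$$\bar W=\phi W\phi+\psi W^0\psi,\qquad\text{so that}\qquad 0\preceq\bar W\preceq2\rho I .$$

The commutators of $\phi,\psi$ with $F_i,V$ are $c$-sparse, with entries of modulus at most $c\delta$. Hence
$$\Theta_i(\bar W)\preceq\phi\Theta_i(W)\phi+\psi\Theta_i(W^0)\psi+c\delta I\preceq c\delta I ,$$
and Lemma 1 gives $\bar W_1\succeq\mu I$. The difference $\bar W-W$ has rank at most $c|S'|$ and norm at most $2\rho$. Thus $\langle R,\bar W-W\rangle\le c|S'|$.

Call an input *clean* if its row of $[-K,I]$ vanishes on all coordinates of $S'$. Since $K$ is $\rho$-sparse, at most $c|S'|$ inputs are not clean. The clean rows of $\Gamma(K,\bar W)$ equal those of $\Pi\Gamma(K,W)\phi$, so together they have norm at most $\delta$.

For the other rows, use the polynomial approximate inverse
$$P=\frac1{2\rho}\sum_{j<j_0}\Big(I-\frac{\bar W_1}{2\rho}\Big)^j .$$
With $j_0\le c\log(1/\delta)$ we obtain $\|I-P\bar W_1\|\le\delta$. Let $\hat K$ take its clean rows from $K$ and its other rows from $\bar W_2^\top P$. This gives the claims on sparsity and range. It also gives $\|\Gamma(\hat K,\bar W)\|\le c\delta$, so $\hat K$ is within $c\delta$ of $\bar K=\bar W_2^\top\bar W_1^{-1}$.

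The matrix $\Lambda(\bar K,\bar W_1)$ has the same first block column as $\bar W$, and it is $\preceq\bar W$ by the Schur complement. Consequently $W'=\Lambda(\hat K,\bar W_1)$ satisfies
$$W'\preceq\bar W+c\delta I,\qquad \Theta_i(W')\preceq\tau V\quad\text{with }\tau=c\delta .$$
Put $\hat W=W'/(1-\tau)$. Then $\Gamma(\hat K,\hat W)=0$ and
$$\Theta_i(\hat W)=\frac{\Theta_i(W')-V}{1-\tau}+V\preceq0 .$$
The bounds on $\hat W$ follow. $\square$

### 3.3 Algorithm and Optimality Analysis

Partition $\mathbb Z^d$ into cubes of side $L$ with corners in $L\mathbb Z^d+(j,\dots,j)$. Let $S$ consist of the agents within distance $r$ of another cube. Each agent lies in $S$ for at most $2dr$ of the $L$ shifts, so some shift gives
$$|S|\le2drN/L. \tag{5}$$

> **Algorithm 1: Near-Globally Optimal Sparse-Feedback LQ**
>
> **Given:** the network, $\rho$, $r$, a tolerance $\delta$ and a side length $L$.
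> **Result:** $(\hat K,\hat W)$.
>
> 1. Compute a reference by Lemma 3.
> 2. Choose a partition satisfying (5).
> 3. Consider the grid $(c_0\delta,b)$-drafts with defect set $S$ that are block diagonal over the cubes, with $K$ of range $r$ and $W$ of range $\ell$. Find the cheapest by exhaustive search in each cube.
> 4. Repair it by Proposition 1.

**Theorem 1.** *Suppose $H^*_{\rho,r}<\infty$ and $0<\epsilon<1$. For computable choices of $\delta$ and $L$, Algorithm 1 runs in time $2^{\operatorname{poly}(1/\epsilon)}N$ and returns a feasible pair of (3) with*
$$H(\hat K,\hat W)\le(1+\epsilon)H^*_{\rho,r},\qquad \hat W\preceq3\rho I .$$
*The gain has range $\operatorname{poly}(1/\epsilon)$, and at most $\epsilon N$ of its links are longer than $r$. The polynomials depend only on $d,\kappa,\rho,r$.*

*Proof.* Outside $S$, each row of $F_i$, $V$, $R$ or a gain of range $r$ is supported in its own cube. For block-diagonal pairs, the draft conditions and the objective therefore separate over the cubes. This justifies Step 3.

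Take any scalable pair $(K,W)$ whose gain has range $r$, and let $(K',W')$ come from Lemma 3. Write $X^\square$ for the block-diagonal part of $X$. The same support property gives
$$\Pi\Theta_i(W'^\square)\Pi=\Pi\,\Theta_i(W')^\square\,\Pi,\qquad \Pi\Gamma(K'^\square,W'^\square)=\Pi\,\Gamma(K',W')^\square ,$$
and $\langle R,W'^\square-W'\rangle=\langle R^\square-R,W'\rangle\le c|S|$. Thus $(K'^\square,W'^\square)$ is a candidate in Step 3. By Proposition 1,
$$H(\hat K,\hat W)\le H(K,W)+c\delta N+cc'|S| .$$

Choose $L=\lceil c'/\delta\rceil$. By (5), both the total error and the number of repaired links are at most $c\delta N$. By (4), a choice $\delta\asymp\epsilon$ gives the asserted ratio. Each search involves $\operatorname{poly}(1/\epsilon)$ entries with $\operatorname{poly}(1/\epsilon)$ possible values, which gives the running time. $\square$

## 4 Approximation Scheme for Links of Arbitrary Length

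Without a range bound, the links of a competing gain may form an expander, and they cannot be cut cheaply. We instead replace the whole controller by copies of a bounded one with similar statistics.

**Theorem 2.** *For every $d,\kappa,\rho$ and $\epsilon>0$, there exists a linear-time algorithm with the following property. On every network with $M=1$ and $H^*_{\rho,\infty}<\infty$, it returns a gain satisfying*
$$J(\hat K)+\gamma\|\hat K\|_0\le(1+\epsilon)H^*_{\rho,\infty}.$$

*Proof.* Take $b$ from Lemma 3(b). Let $c'=c'(c_1\delta,b)$, where the constant $c_1\ge c_0$ appears below, and put $L=\lceil c'/\delta\rceil$. Partition the network as in (5) with $r=1$.

The *type* of a cube records its occupied positions relative to its corner, the dimensions of its agents, and its internal entries of $F_1,V,R$ rounded to multiples of $\delta$. There are finitely many types. The *histogram* $h$ lists the fraction of agents in cubes of each type.

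A *sample* is any partitioned network satisfying Assumption 1 with $M=1$, together with a grid $(c_0\delta,b)$-draft without defects. Its signature is
$$\big(h,\ \langle R,W\rangle/N,\ \|K\|_0/N\big).$$
The signatures form a bounded subset of a finite-dimensional space. Hence finitely many samples give a $1/L$-net of this set in the $\ell_1$-norm. Call these samples the *catalog*. Their types, their drafts and their signatures to accuracy $\delta$ form a finite rational table, which is built into the algorithm. Let $N_0$ be the largest sample size.

If $N\le LN_0$, search all grid drafts without defects and repair the cheapest. Otherwise, among the samples whose histogram is within $1/L$ of that of the input, choose the cheapest per agent at the given $\gamma$. By Lemma 3 and the net property, such a sample exists and costs at most $H^*_{\rho,\infty}/N+c\delta$ per agent.

If this sample has $N'$ agents, take $\lfloor N/N'\rfloor$ disjoint copies of it. Match their cubes to input cubes of the same type, as far as possible. The unmatched cubes on both sides contain at most $N/L+N'\le2N/L$ agents. Transfer the entries of $K$ and $W$ between matched cubes, and set all other entries to zero.

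Add to $S$ the unmatched input agents and the agents whose rows of $K$ lost an entry. The enlarged set still has at most $cN/L$ elements. Outside it, the rows of $F_1,V,R$ stay inside their cubes in both networks, and corresponding entries differ by at most $\delta$. These differences form $c$-sparse matrices, so they have norm at most $c\delta$.

The transferred pair is therefore a $(c_1\delta,b)$-draft, with $c_1$ independent of $\delta$, $b$ and $L$. Its objective is at most $H^*_{\rho,\infty}+c\delta N+cN/L$. Proposition 1 makes it feasible at a further cost $c\delta N+cc'N/L\le c\delta N$. Now (4) completes the proof. $\square$

## 5 Uncomputability of the $\ell_0$-Penalized Optimum

The proof of Theorem 2 gives no bound on the catalog. This section shows that the catalog cannot be computed.

Let $\Sigma=(A,B_1,B_2,C,D,\gamma)$ be one agent with rational data. Let $v_N$ be the infimum in (2) for $N$ uncoupled copies of $\Sigma$, over all gains. Since $v_{N+N'}\le v_N+v_{N'}$, the limit
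$$\bar v(\Sigma)=\lim_{N\to\infty}v_N/N=\inf_Nv_N/N$$
exists.

**Theorem 3.** *From a Turing machine $\mathcal M$ and an integer $T\ge1$, one can compute a rational agent $\Sigma$, with $A$ Hurwitz, $C^\top D=0$ and $V,R\succ0$, such that:*

1. *if $\mathcal M$ halts, then $\bar v(\Sigma)\le4$;*
2. *if $\mathcal M$ does not halt, then $v_N\ge TN$ for every $N$.*

The auxiliary symbols of Sections 3 and 4 are reused with new meanings below.

### 5.1 Review of Algebraic Background

A *game* consists of finitely many questions, a distribution on pairs of questions, and a rule specifying the winning pairs of answers. Answers are sign vectors. A *strategy* assigns to each question $\pi$ pairwise commuting Hermitian involutions $U_{\pi,i}$ on $\mathbb C^N$. Put $P^\pi_o=\prod_i(I+o_iU_{\pi,i})/2$. Questions $(\pi,\pi')$ then receive answers $(o,o')$ with probability $\|P^\pi_oP^{\pi'}_{o'}\|_F^2/N$.

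**Theorem 4** (Bowen, Chapman and Vidick [14, Theorem 1.1]). *From a Turing machine one can compute a game with the following properties. If the machine halts, a strategy consisting of signed permutation matrices wins with probability $1$. Otherwise every strategy wins with probability at most $1/2$.*

A *relation system* $\mathcal P$ is a finite set of rational noncommutative polynomials in letters $\mathsf x_1,\dots,\mathsf x_k$, $k\ge2$, that contains $\mathsf x_1-1$ and every $\mathsf x_i^2-1$. The *residual* of a tuple $U$ of $N\times N$ matrices is $\max_{f\in\mathcal P}\|f(U)\|_F^2/N$.

**Lemma 4.** *From $\mathcal M$ one can compute $\mathcal P$ and a rational $\epsilon_0>0$ as follows. If $\mathcal M$ halts, then $\mathcal P$ has an exact solution in signed permutation matrices. Otherwise every real orthogonal tuple has residual at least $\epsilon_0$.*

*Proof.* Use one letter for each $U_{\pi,i}$, and one extra letter $\mathsf x_1$. Besides the required relations, include the commutators within each question. Also include $P^\pi_oP^{\pi'}_{o'}$ for all losing answers to pairs of questions that can be asked. The halting case is immediate.

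The other case uses a standard rounding argument (compare [21]). Let an orthogonal tuple have residual $\epsilon$, and note that $\|U-U^\top\|_F=\|U^2-I\|_F$ for orthogonal $U$. Fix a question. Suppose its first $i-1$ matrices have been replaced by commuting symmetric involutions at Frobenius distance $O(\sqrt{\epsilon N})$.

Average $(U_i+U_i^\top)/2$ over conjugation by the finite group they generate. The result $\bar U_i$ is symmetric, commutes with them, and is within $O(\sqrt{\epsilon N})$ of $U_i$. Replace $U_i$ by $\operatorname{sgn}\bar U_i$, with $\operatorname{sgn}0=1$. This is a nearest orthogonal matrix to $\bar U_i$, so the error at most doubles.

We obtain a strategy that loses with probability $O(\epsilon)$, with a constant computable from the game. Theorem 4 then gives $\epsilon_0$. $\square$

Theorem 3 follows from Lemma 4 and the next proposition.

**Proposition 2.** *From $(\mathcal P,\epsilon_0,T)$ one can compute an agent $\Sigma$ of the kind in Theorem 3 and an integer $\rho$ such that, for every $N$:*

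1. *an exact solution of $\mathcal P$ in $N\times N$ signed permutation matrices gives a $\rho$-scalable pair of cost at most $4N$;*
2. *if $v_N<TN$, then some real orthogonal $N\times N$ tuple has residual less than $\epsilon_0$.*

### 5.2 Construction of the Agent

The construction has three parameters, chosen in this order: a word length $L$ at least the degree of $\mathcal P$, a large integer $q$, and a small rational $\varsigma>0$. Put $\beta=2^{-q}$.

Introduce a *word channel* for each word $a$ of length at most $L$, including the empty word $\emptyset$. Introduce a *product channel* $e=(a,b)$ for each pair of words with $|b|\le1$ and $|ab|\le L$. The total number of channels is $p\le6k^L$. Give the channels $\alpha$ distinct tags $m_\alpha\in\{2,4,\dots,2^p\}$, and set
$$g=2^{p+1},\qquad \zeta=\frac g{s+g}.$$

Each channel has a scalar input $u_\alpha$ and a scalar signal $y_\alpha$. With a scalar disturbance $w_0$, define
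$$\xi_0=\frac{w_0}{s+1},\qquad y_a=\zeta^{m_a}\xi_0,\qquad y_e=\zeta^{m_e}\xi_0+\beta\zeta^{3g+m_e-m_b}u_b. \tag{6}$$
Write $\tilde u_\alpha=\zeta^{g-m_\alpha}u_\alpha$. For each $f=\sum_af_aa\in\mathcal P$ and each $e=(a,b)$, define the *test signals*
$$z_\emptyset=\tilde u_\emptyset-\zeta^g\xi_0,\qquad z_f=\sum_af_a\tilde u_a,\qquad z_e=\tilde u_e-\tilde u_a-\beta\zeta^{3g}\tilde u_{ab}. \tag{7}$$

Realize the powers of $\zeta$ by chains of first-order lags, so that every $y_\alpha$ is a state. Collect all other states in $\xi\in\mathbb R^h$. The tests are linear functions of $\xi$, and $h$ does not depend on $q$.

We next make $\xi$ expensive to measure. Put $\mathcal E=I_h\otimes\mathbf 1_q$ and $\Pi_0=I-\mathcal E\mathcal E^\top/q$. With a further disturbance $w_1$, let
$$\chi=\mathcal E\xi+\nu,\qquad \dot\nu=-\nu+\beta^{-2}\Pi_0w_1,\qquad \nu\in\operatorname{range}\Pi_0 .$$
The state of the agent is $x=(y,\chi)$. This is a rational change of coordinates, since $\xi=\mathcal E^\top\chi/q$ and $\nu=\Pi_0\chi$. Reading one component of $\xi$ without the large noise $\nu$ now takes $q$ links.

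Finally, add a disturbance $\varsigma w_2$ to $\dot x$, take $\gamma=1/p$, and use the running cost
$$\beta^{-4}\|z_{\rm test}\|^2+\varsigma^2\|x\|^2+\|u\|^2/p .$$
The last term has the rational factor $p^{-1}\mathbf 1_p\otimes I_p$. The open-loop eigenvalues are $-1$ and $-g$, and $V,R\succ0$.

*Proof of Proposition 2(1).* Let $U_a$ be the word $a$ evaluated at the solution. On the $N$ copies, use
$$u_a=U_ay_a,\qquad u_{(a,b)}=U_ay_{(a,b)} .$$
This gain is $1$-sparse and has $pN$ links, whose price is $N$.

For $\varsigma=0$ we have $\tilde u_a=\zeta^gU_a\xi_0$ and $\tilde u_e=\zeta^gU_a\xi_0+\beta\zeta^{4g}U_aU_b\xi_0$. Hence all tests vanish. Since $|\zeta|\le1$ on the imaginary axis, the input cost is at most $(1+\beta)^2N/2\le2N$.

The closed-loop signal flow is acyclic. In the coordinates $(y,\xi,\nu)$, suitably ordered, $A_K$ is block triangular with diagonal blocks $-I$ or $-gI$. The number and the norms of its blocks are bounded independently of $N$ and $U$. Thus $\|e^{A_Kt}\|\le c_qe^{-t/2}$ for a computable $c_q$. We can therefore compute a $\varsigma$ for which the remaining terms add at most $N$, and then a valid $\rho$. $\square$

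### 5.3 Lower Bound Analysis

Fix any gain with $J(K)+\gamma\|K\|_0<TN$. In this subsection $c$ denotes constants computable from $\mathcal P,T,L$. They are independent of $q,\varsigma,N$ and $K$. The symbol $o(1)$ tends to zero at a computable rate as $q\to\infty$, with the same uniformity.

No bound on $\|K\|$ is assumed, so we allow errors of small rank. Write $X=O^*(t)$ if
$$X=X'+X'',\qquad \|X'\|\le cq^ct,\qquad \operatorname{rank}X''\le cN/q .$$
This notation obeys the usual rules for sums, products and block matrices with at most $c$ blocks. We need two further rules.

- **(R1)** If $\|X\|_F^2\le ct^2N$, then $X=O^*(t)$. Indeed, at most $cN/q$ singular values exceed $t\sqrt q$.
- **(R2)** If $X(I+\Xi)=Y$ with $\Xi=O^*(\beta)$ and $q$ is large, then $X=Y\Omega+O^*(0)$ with $\|\Omega\|\le2$. Take $\Omega=(I+\Xi')^{-1}$, where $\Xi'$ is the small-norm part of $\Xi$.

**Lemma 5.** *For large $q$, there are $N\times N$ matrices $Z_a,Y_a$, indexed by the words of length at most $L$, such that*
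$$Z_\emptyset-I,\qquad \sum_af_aZ_a,\qquad Z_aZ_b-Z_{ab},\qquad Z_a-Y_a$$
*are all $O^*(\beta)$, for $f\in\mathcal P$ and product channels $(a,b)$. Moreover,*
$$\sum_a\|Y_a\|_F^2\le36k^LTN. \tag{8}$$

*Proof.* *Step 1: the gain on $\xi$ is tied to the gain on $\nu$.* Write
$$u=Gy+G'\chi=Gy+G_\xi\xi+G_\nu\nu,\qquad G_\xi=G'\mathcal E,\quad G_\nu=G'\Pi_0 ,$$
where $\mathcal E$ and $\Pi_0$ act on every copy. We have $\|K\|_0\le pTN$. Hence, for all but $pTN/q$ components $i$ of $\xi$, one of the $q$ associated columns of $G'$ is zero. If it is column $j$, then column $i$ of $G_\xi$ equals $-q$ times column $j$ of $G_\nu$. Therefore
$$G_\xi=G_\nu\mathcal S+O^*(0),\qquad \|\mathcal S\|\le q. \tag{9}$$

*Step 2: bounds on the gain.* Evaluate transfer matrices at $s=1,\dots,5g$. With $w_2=0$, the open-loop equations have the form
$$y=\mathsf M\xi_0+\beta\mathsf Fu,\qquad \xi=\mathsf M'\xi_0+\mathsf F'u .$$
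All four matrices have norm at most $c$, and $\mathsf M=(\zeta^{m_\alpha}I_N)_\alpha$.

Let $\Phi,\Phi',\Psi$ be $s+1$ times the closed-loop transfer matrices $w_0\to u$, $w_1\to u$ and $w_0\to z_{\rm test}$. By Cauchy–Schwarz, a stable strictly proper $\mathcal G$ satisfies $\|\mathcal G(s)\|_F^2\le\|\mathcal G\|_{\mathcal H_2}^2/(2s)$ for $s>0$. With (R1), this gives
$$\Phi,\Phi'=O^*(1),\qquad \Psi=O^*(\beta^2),\qquad \|\Phi(1)\|_F^2\le2pTN. \tag{10}$$

The feedback law reads
$$\Phi=G(\mathsf M+\beta\mathsf F\Phi)+G_\xi(\mathsf M'+\mathsf F'\Phi), \tag{11}$$
$$\Phi'=\beta G\mathsf F\Phi'+G_\xi\mathsf F'\Phi'+\beta^{-2}G_\nu. \tag{12}$$
Multiply (12) on the right by $\beta^2\mathcal S$ and use (9):
$$G_\xi(I+\beta^2\mathsf F'\Phi'\mathcal S)=\beta^2\Phi'\mathcal S-\beta^3G\mathsf F\Phi'\mathcal S+O^*(0).$$
By (R2), $G_\xi=O^*(\beta^2)+G\cdot O^*(\beta^3)$. Substituting this into (11) gives
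$$G\,(\mathsf M+O^*(\beta))=O^*(1).$$

Place these identities side by side for the $5g$ values of $s$. The resulting matrix $[\mathsf M(s)]_s$ consists of distinct rows of an invertible Vandermonde matrix, tensored with $I_N$. It therefore has a right inverse of norm at most $c$. Applying (R2) again yields $G=O^*(1)$, and hence $G_\xi=O^*(\beta^2)$. Iterating (11) once now gives
$$\Phi=G\mathsf M+\beta G\mathsf FG\mathsf M+O^*(\beta^2). \tag{13}$$

*Step 3: reading off the relations.* In terms of the $N\times N$ blocks of $G$, equation (13) says
$$\zeta^{g-m_\alpha}\Phi_\alpha=\sum_{\alpha'}G_{\alpha\alpha'}\zeta^{g-m_\alpha+m_{\alpha'}}+\beta\sum_{e=(a,b)}\sum_{\alpha'}G_{\alpha e}G_{b\alpha'}\zeta^{4g-m_\alpha+m_e-m_b+m_{\alpha'}}+O^*(\beta^2).$$
Inserting this into (7), we obtain $\Psi=\Psi_0(\zeta)+\beta\Psi_1(\zeta)+O^*(\beta^2)$. The polynomial $\Psi_0$ has exponents in $(g/2,3g/2)$, and $\Psi_1$ has exponents in $(3g,5g)$. By (10) and interpolation at the $5g$ points, all coefficients of $\Psi_0$ are $O^*(\beta^2)$, and all coefficients of $\Psi_1$ are $O^*(\beta)$.

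The differences $m_{\alpha'}-m_\alpha$ with $\alpha\ne\alpha'$ are nonzero and pairwise distinct. Every channel occurs in the $\beta$-free part of some test $z_e$. Hence all off-diagonal blocks of $G$ are $O^*(\beta^2)$.

Put $Z_\alpha=G_{\alpha\alpha}$. The coefficients of $\zeta^g$ show that $Z_\emptyset-I$, $\sum_af_aZ_a$ and $Z_e-Z_a$ are $O^*(\beta^2)$. For the test $z_e$, the coefficient of $\zeta^{4g}$ in $\Psi_1$ is $Z_eZ_b-Z_{ab}$ plus terms containing an off-diagonal block. Thus $Z_aZ_b-Z_{ab}=O^*(\beta)$.

Finally, put $Y_a=\zeta(1)^{-m_a}\Phi_a(1)$. Then $Y_a=Z_a+O^*(\beta)$ by (13). Since $\zeta(1)^{-2m_a}\le(1+1/g)^g\le3$, the bound (8) follows from (10) and $p\le6k^L$. $\square$

The matrices $Z_a$ may be far from orthogonal. However, (8) bounds the average size of long words by a constant independent of $L$. This forces them to be nearly orthogonal in a suitable inner product.

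*Proof of Proposition 2(2).* *Step 1: invertible generators.* We have $Z_{\mathsf x_1}=I+O^*(\beta)$, and we put $U_1=I$. For $i>1$, start from the bounded-norm part $Z'$ of $Z_{\mathsf x_i}=O^*(1)$, with $\|Z'\|\le\Delta=cq^c$ and $\Delta\ge1$. Since $Z'^2=I+O^*(\beta)$, at most $cN/q$ singular values of $Z'$ lie below $1/(2\Delta)$. Raise them to that value, and call the result $U_i$.

Lemma 5 and induction on word length give
$$U_a=Y_a+O^*(\beta),\qquad f(U)=O^*(\beta)\quad(f\in\mathcal P). \tag{14}$$
All but $cN/q$ singular values of $U_i^2$ are at least $1-o(1)$, and the others are at least $(2\Delta)^{-2}$. Because $(\log q)/q\to0$,
$$\log|\det U_i|\ge-o(1)N. \tag{15}$$

*Step 2: a determinant bound.* For $t\le L$, define
$$X_t=k^{-t}\sum_{|a|=t}U_aU_a^\top .$$
Then $X_0=I$, $X_{t+1}=k^{-1}\sum_iU_iX_tU_i^\top$, and $k^{-t}I\preceq X_t\preceq cq^cI$.

Write $X_L=\mathbf U\mathbf U^\top$ with $\mathbf U=k^{-L/2}[U_a]_{|a|=L}$. By (8) and (14), for large $q$ the matrix $\mathbf U$ differs in rank at most $cN/q$ from a matrix $\mathbf Y$ with $\|\mathbf Y\|_F^2\le37TN$. Interlacing of singular values and Jensen's inequality give
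$$\log\det X_L\le\frac{cN}q\log(cq^c)+\sum_{j=1}^N\log\big(1+\sigma_j(\mathbf Y)^2\big)\le N\big(\log(1+37T)+o(1)\big).$$

*Step 3: orthogonalization.* Choose $t<L$ for which $\log\det X_{t+1}-\log\det X_t$ is smallest. Put
$$Q_i=X_{t+1}^{-1/2}U_iX_t^{1/2},\qquad \theta=\frac{1+\log(1+37T)}L .$$
Then $\sum_i\|Q_i\|_F^2=kN$. By (15) and Step 2, we also have $-\log\det(Q_iQ_i^\top)\le\theta N$ for large $q$. The inequality $(\sigma-1)^2\le\sigma^2-1-2\log\sigma$ therefore yields
$$\sum_{i,j}\big(\sigma_j(Q_i)-1\big)^2\le k\theta N. \tag{16}$$

Let $\eta=(k\theta)^{1/3}$, and take $L$ so large that $\eta\le1/2$. Write $X\approx Y$ if $X-Y$ is the sum of a matrix of norm at most $c_*\eta$ and a matrix of rank at most $c_*\eta N$. Here $c_*$ denotes computable constants depending only on $\mathcal P$, and in particular not on $L$.

By (16), $Q_i\approx\tilde Q_i$, where $\tilde Q_i$ is the orthogonal polar factor, and likewise $Q_1^{-1}\approx\tilde Q_1^\top$. Since $U_1=I$,
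$$X_t^{-1/2}U_iX_t^{1/2}=Q_1^{-1}Q_i\approx\tilde U_i:=\tilde Q_1^\top\tilde Q_i .$$
For $f\in\mathcal P$ it follows that
$$f(\tilde U)\approx X_t^{-1/2}f(U)X_t^{1/2}=O^*(\beta).$$
Thus $f(\tilde U)\approx0$ for large $q$. The tuple $\tilde U$ is orthogonal, so $\|f(\tilde U)\|\le c_*$. Consequently $\|f(\tilde U)\|_F^2\le c_*\eta N$.

Choose $L$ so that $c_*\eta<\epsilon_0$. Then choose $q$ to meet the finitely many computable requirements above, and finally choose $\varsigma$ and $\rho$ as in Section 5.2. This proves Proposition 2 and Theorem 3. $\square$

**Corollary 1.**

1. *For no constant $\lambda$ does an algorithm compute, from every rational agent, a number in $[\bar v,\lambda\bar v]$.*
2. *For every computable function $\varphi$ and every integer $T>4$, some agent $\Sigma$ has $\bar v(\Sigma)\le4$, although every gain whose communication components contain at most $\varphi(\Sigma)$ agents costs at least $T$ per agent.*
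3. *No algorithm computes the catalog of Section 4 from $(d,\kappa,\rho,\delta)$.*

*Proof.* For (1), apply Theorem 3 with $T>4\lambda$.

For (2), the statement $v_N<TN$ is decidable for each fixed $N$, by quantifier elimination over the reals. If (2) failed, checking it for all $N\le\varphi(\Sigma)$ would decide halting.

For (3), take $T=5$ and place the copies consecutively on a line. Compute $\kappa$ from $\Sigma$, and enlarge $\rho$ so that the zero gain is scalable. When the line consists of whole cubes, its histogram does not depend on $N$. If $\mathcal M$ halts, Proposition 2(1) shows that the catalog has a sample near this histogram with cost at most $4+c\delta$ per agent. Conversely, by the proof of Theorem 2, such a sample gives $v_N<5N$ for some large $N$ when $\delta$ is small. Inspecting the catalog would therefore decide halting. $\square$

## 6 Connection with Distributed Control

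The first scheme also applies when the communication topology is prescribed, including the case $\gamma=0$.

**Corollary 2.** *Under Assumption 1, prescribe a pattern of links of range $r$ that admits a $\rho$-scalable pair. In time $2^{\operatorname{poly}(1/\epsilon)}N$, one can compute a feasible pair within a factor $1+\epsilon$ of the best $\rho$-scalable pair on that pattern. Its gain has at most $\epsilon N$ links outside the pattern.*

*Proof.* Restrict Step 3 of Algorithm 1 to the pattern. Neither Lemma 3 nor passing to block-diagonal parts enlarges the support of the gain, so the proof of Theorem 1 applies unchanged. $\square$

The benefit of linking independent agents is already visible for two of them, without Theorem 4.

**Example 1.** Take $k=3$ and add the relation $\mathsf x_2\mathsf x_3+\mathsf x_3\mathsf x_2$ to the required ones. Every scalar orthogonal tuple has residual at least $4$, whereas
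$$U_1=I,\qquad U_2=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad U_3=\begin{bmatrix}0&1\\1&0\end{bmatrix}$$
is an exact solution. For any $T$, Proposition 2 gives an agent with
$$v_1\ge T,\qquad v_2\le8 .$$

The diagonal restriction of [1] misses this gain in performance. If $W_1$ is diagonal, deleting the blocks of $K$ and $W$ between different copies preserves feasibility and does not increase the objective. The restricted optimum is therefore at least $Nv_1$.

## 7 Conclusion

On spatial networks, the unrelaxed sparse-feedback LQ problem can be approximated arbitrarily well in linear time, relative to all scalable designs. The scheme is explicit when link lengths are bounded. When they are not, its catalog is uncomputable, and so is every constant-factor estimate of the optimal cost per agent.

The positive results have three limitations. The competing designs must be scalable, the repaired rows may exceed their range and degree, and the exhaustive searches make the constants impractical. Whether the covariance bound can be removed from Theorem 1 remains open.

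## References

1. L. Feng, Y.-H. Ni, X. Zhang. Two-timescale optimization framework for sparse-feedback linear-quadratic optimal control. arXiv:2406.11168.
2. L. Feng, X. Li, Y.-H. Ni. Nonconvex optimization framework for group-sparse feedback linear-quadratic optimal control: penalty approach. arXiv:2507.18114.
3. F. Lin, M. Fardad, M. R. Jovanović. Design of optimal sparse feedback gains via the alternating direction method of multipliers. *IEEE Trans. Automat. Control* 58, 2013.
4. J. C. Geromel, J. Bernussou, P. L. D. Peres. Decentralized control through parameter space optimization. *Automatica* 30, 1994.
5. N. Motee, Q. Sun. Sparsity and spatial localization measures for spatially distributed systems. arXiv:1402.4148.
6. S. Shin, Y. Lin, G. Qu, A. Wierman, M. Anitescu. Near-optimal distributed linear-quadratic regulator for networked systems. arXiv:2204.05551.
7. C. Zhou, J. Matias. Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis. arXiv:2610.11699.
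8. Y. Jiang, E. Neuman, S. Tuschmann. Local-global convergence and optimal control on graphings. arXiv:2612.17380.
9. V. D. Blondel, J. N. Tsitsiklis. A survey of computational complexity results in systems and control. *Automatica* 36, 2000.
10. J. Löfberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886.
11. A. A. Ahmadi, A. Chaudhry, I. Narang, Y. Tang. Complexity of output feedback stabilization. arXiv:2609.20636.
12. Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen. MIP\*=RE. arXiv:2001.04383.
13. L. Bowen, M. Chapman, A. Lubotzky, T. Vidick. The Aldous–Lyons conjecture I: subgroup tests. arXiv:2408.00110.
14. L. Bowen, M. Chapman, T. Vidick. The Aldous–Lyons conjecture II: undecidability. arXiv:2501.00173.
15. D. S. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32, 1985.
16. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.
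17. B. Simon. Semiclassical analysis of low lying eigenvalues I. *Ann. Inst. H. Poincaré A* 38, 1983.
18. L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.
19. F.-H. Vasilescu, L. Zsidó. Uniformly bounded groups in finite $W^*$-algebras. *Acta Sci. Math. (Szeged)* 36, 1974.
20. L. Gurvits. Classical complexity and quantum entanglement. *J. Comput. System Sci.* 69, 2004.
21. W. Slofstra. The set of quantum correlations is not closed. *Forum Math. Pi* 7, 2019.
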